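# Dimension-Free Private Database Release via Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that differentially private synthetic databases need not suffer from a curse of dimensionality, either in accuracy or in running time, if their rows may carry negative weights. Given $N$ arbitrary points of $\mathbb R^D$, our algorithm runs in polynomial time and releases a weighted set of points. From it, the mean of each function in the unit ball of the Gaussian reproducing kernel Hilbert space can be estimated with error $\tilde O((\varepsilon N)^{-1/2})$. The bound does not depend on the dimension, the bandwidth or the range of the data, and the function need not be known at the time of release. We prove that the rate is optimal up to logarithmic factors. We also prove that dependence on the dimension returns if the weights must be non-negative, if they must have moderate size, or if the error is measured in the norm of the Hilbert space.

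## 1. Introduction

We study the release of a synthetic database from which third parties can estimate statistics that the curator did not anticipate. Balog, Tolstikhin and Schölkopf (2018) proposed to release points $z_i$ with real weights $w_i$, so that $\sum_i w_ih(z_i)$ estimates the mean of any function $h$ in a reproducing kernel Hilbert space (RKHS). Without privacy, the sample itself does this with error $N^{-1/2}$ in every dimension. Our question is whether a private database, computed efficiently, can do the same.

The known guarantees are far from this. Without public data, the first algorithm of Balog et al. has rate about $N^{-1/(D+1)}$. Their second has rate $N^{-1/3}$, but needs the global optimum of a non-convex problem. Later work found sharp rates in fixed dimension (Ding et al., 2026), with constants and running-time exponents that may depend on $D$. All of these results assume a bounded domain and measure error in the RKHS norm.

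There is an apparent obstruction. When $N\ll\sqrt D$, a private algorithm cannot in general place any synthetic point near the data. We show that it does not have to. Functions in the Gaussian RKHS extend to complex arguments. After a normalisation, any one of them is insensitive to complex Gaussian noise of small variance per coordinate, however many coordinates there are. A complex point can in turn be simulated by a few real points with signed weights.

The contributions of this paper are:

1. A polynomial-time private algorithm whose output estimates each statistic in the unit ball of the Gaussian RKHS with error $\tilde O((\varepsilon N)^{-1/2})$, for every database in every dimension. The error improves towards $\tilde O(1/(\varepsilon N))$ on clustered data (Sections 3–5).
2. Lower bounds showing that both rates are optimal up to logarithms, that the weights must be signed and exponentially large, and that no such guarantee is possible in the RKHS norm (Section 6).

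## 2. Background

### 2.1 Differential Privacy

Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 1** (see Dwork and Roth, 2014). An algorithm is $(\varepsilon,\delta)$-differentially private if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two databases of size $N$ that differ in one record.

Indistinguishability survives post-processing, and its parameters add under adaptive composition.

### 2.2 The Gaussian Kernel and Its Complex Extension

Let $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^D$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. Any other bandwidth, or positive definite bandwidth matrix, reduces to this one by a linear change of variables.

For complex vectors, $|u|$ is the Hermitian norm, while $u\cdot v=\sum_j u_jv_j$ and $u^2=u\cdot u$ are *bilinear*. We write $\mathcal N_{\mathbb C}(0,\Sigma)$ for the circularly symmetric Gaussian with $\mathbb E\,uu^*=\Sigma$, and call it standard if $\Sigma=I$.

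The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006), and translations are isometries of $\mathcal H$. Hence each $h\in\mathcal H$ extends to an entire function on $\mathbb C^D$, and for every $b\in\mathbb R^D$,

$$F_b(u):=h(b+u)\,e^{u^2/2}\qquad\text{satisfies}\qquad \mathbb E|F_b(g)|^2=\|h\|^2, \tag{1}$$

where $g$ is standard. This is the representation of Bargmann (1961). By Cauchy–Schwarz on the Taylor series, every entire function $F$ satisfies

$$|F(u)|^2\le e^{|u|^2}\,\mathbb E|F(g)|^2. \tag{2}$$

## 3. Framework

### 3.1 Problem Formulation

A curator holds a database $S=(x_1,\dots,x_N)$ of arbitrary points in $\mathbb R^D$, and releases $(z_1,w_1),\dots,(z_M,w_M)\in\mathbb R^D\times\mathbb R$. The error of an algorithm $\mathcal A$ is

$$\operatorname{err}(\mathcal A,S)=\sup_{\|h\|\le1}\left(\mathbb E\Big|\sum_{i=1}^M w_ih(z_i)-\frac1N\sum_{n=1}^N h(x_n)\Big|^2\right)^{1/2}.$$

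The statistic $h$ is unknown to the algorithm. It may depend on the database, but not on the algorithm's randomness. Moving the supremum inside the expectation would give the RKHS distance between the embeddings $\tilde\mu=\sum_iw_ik(z_i,\cdot)$ and $\hat\mu_S=\frac1N\sum_nk(x_n,\cdot)$.

We assume $N\ge3$, $0<\varepsilon\le1$ and $0<\delta<1$. The letters $C,c>0$ denote absolute constants. Running times count exact operations on real numbers, including elementary functions, rounding, and sampling of Gaussian and uniform variables. Put

$$L=\ln\frac N\delta,\quad R=2\sqrt{\ln N},\quad r=40R,\quad \varepsilon'=\frac{\varepsilon}{20},\quad\delta'=\frac\delta{100},\quad \omega=\frac{C_1\sqrt L}{\varepsilon},\quad t=\frac{C_2L^{5/2}}{\varepsilon},$$

with $C_1,C_2$ fixed in Appendix A.1. Let $\kappa(S)\le N$ be the least number of sets of diameter at most $R$ that cover $S$.

### 3.2 Algorithm Template

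If $t\ge N$, our algorithm $\mathcal A^\star$ releases the empty database. Otherwise it takes three steps.

1. **Group.** Run Algorithm 1 to form disjoint groups of nearby records. Discard the ungrouped records.
2. **Filter.** Keep each grouped record $x$ independently with probability $\max\{0,2\phi_x-1\}$, where $\phi_x$ is the fraction of its group within distance $r/2$ of $x$.
3. **Replace.** Run Algorithm 2 independently on each filtered group. Release all the resulting points, with their weights divided by $N$.

The filter is the FriendlyCore of Tsfadia et al. (2022). It normally removes nothing, and protects privacy when the grouping fails.

**Theorem 2.** *The algorithm $\mathcal A^\star$ is $(\varepsilon,\delta)$-differentially private. For every dimension $D$ and every $S\in(\mathbb R^D)^N$,*

$$\operatorname{err}(\mathcal A^\star,S)\le C\min\left\{\frac{L^{5/4}}{\sqrt{\varepsilon N}},\ \frac{L^{5/2}\sqrt{\kappa(S)}}{\varepsilon N}\right\}.$$

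*Its expected running time is at most $D^2N^{C}$. Moreover $\mathbb EM\le DN^C$ and $\mathbb E\ln(1+\sum_i|w_i|)\le C(D+\ln N)$.*

All proofs are in Appendix A.

### 3.3 Versatility

A third party needs only the ability to evaluate $h$ at the released points. No kernel expansion or Fourier transform of $h$ is required.

1. *Population statistics.* If the records are i.i.d. copies of any random vector $X$, sampling adds at most $\|h\|/\sqrt N$ to the error. So $\mathbb Eh(X)$ is estimated at the rate $\tilde O(\|h\|/\sqrt{\varepsilon N})$, without support or moment assumptions.
2. *Many statistics.* Make $T$ independent releases with parameters $(\varepsilon/T,\delta/T)$ and take the median estimate. By Chebyshev's and Hoeffding's inequalities, its error is $\tilde O(\|h\|\sqrt{T/(\varepsilon N)})$ except with probability $e^{-T/8}$. A union bound then covers exponentially many statistics.
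3. *No first-order cost.* Suppose $\varepsilon$ is fixed, $\ln(1/\delta)=N^{o(1)}$ and $\kappa(S)\le N^{1-c}$. Then the error in Theorem 2 is $o(N^{-1/2})$, however fast $D$ grows. The private estimate agrees with the sample mean to first order.

## 4. Grouping in a Random Projection

Records with few neighbours within distance $R$ have nearly orthogonal embeddings, so little is lost by discarding them. Algorithm 1 collects the others.

> **Algorithm 1** (Grouping)
>
> **Input:** a database $S$, with all records unassigned.
>
> 1. $d\gets\lceil C_0\ln N\rceil$. Draw $A\in\mathbb R^{d\times D}$ with i.i.d. $\mathcal N(0,1/d)$ entries. $V\gets\emptyset$.
> 2. $\varepsilon_0\gets\varepsilon'/(24L)$. Put $\lambda(0)=0$, and $\lambda(n)=e^{\varepsilon_0(n-2t)}$ for $n\ge1$.
> 3. For each $v\in(2R/\sqrt d)\mathbb Z^d$ within distance $3R$ of some $Ax_n$, in lexicographic order, perform lines 4–5.
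> 4. $n_v\gets$ the number of unassigned records $x$ with $|Ax-v|\le3R$.
> 5. With probability $1-e^{-\lambda(n_v)}$, add $v$ to $V$ and assign to the group $G_v$ all unassigned records with $|Ax-v|\le5R$.
> 6. **Return** $(A,V)$.

Line 1 lowers the dimension so that line 3 visits only polynomially many grid points. Lines 4–5 test a small ball but remove a larger one, which keeps the number of groups below $\kappa(S)$. The output defines a public partition: a record $x$ belongs to $G_v$ for the first $v\in V$ with $|Ax-v|\le5R$, if there is one.

**Proposition 3.** *Let $K=\min\{\kappa(S),N/t\}$. With probability at least $1-2N^{-2}$, there are at most $K$ groups, each has at least $t$ records and diameter at most $r/2$, and the set $U$ of ungrouped records satisfies $\|\sum_{x\in U}k(x,\cdot)\|\le4t\sqrt K$. The running time is $DN^{O(1)}$.*

A record takes part in many tests, but in at most one successful test. This keeps the privacy cost small.

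**Proposition 4.** *The distributions of $(A,V)$ on a database and on the same database with one record removed are $(\varepsilon',\delta')$-indistinguishable.*

Here and below, the parameters are computed from $N$ even when a record has been removed.

## 5. Perturbation in a Complex Subspace

Consider a group of $n$ records with mean $b$ and diameter at most $r$. We would like to estimate $h(b+y)=e^{-|y|^2/2}F_b(y)$ by evaluating $F_b$ at complex Gaussian points. By (1), such evaluations have bounded second moment in any dimension.

The difficulty is that turning $h(u)$ into $F_b(u-b)$ requires the factor $e^{(u-b)^2/2}$, which must be included in the released weight. Each weight therefore discloses a measurement of the private mean $b$, and we need far more points than the number of measurements that privacy allows. We resolve this by placing all the points in a random complex affine subspace of dimension $m$, roughly $(\varepsilon n)^2$ up to logarithms. On that subspace, $m+1$ private numbers determine all the factors.

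Let $B\in\mathbb C^{D\times m}$ have i.i.d. $\mathcal N_{\mathbb C}(0,1/m)$ entries. Let $a$ be uniform on the sphere $\{a\in\mathbb C^m:|a|^2=m-1\}$. For $|p|^2<m-1$ define

$$\Gamma_p(a)=\Big(1-\frac{p\cdot\bar a}{m-1}\Big)^{-m}.$$

The Cauchy–Szegő formula (Rudin, 1980, Theorem 3.2.4) states that

$$\Phi(p)=\mathbb E_a[\Gamma_p(a)\Phi(a)] \tag{3}$$

for every $\Phi$ holomorphic near the closed ball bounded by this sphere.

Call $y\in\mathbb R^D$ *regular* if $\big||B^*y|^2-|y|^2\big|\le|y|^2/r^2$. For regular $y$ with $|y|\le r$, set

$$p(y)=\frac{|y|^2}{|B^*y|^2}\,B^*y,\qquad f_y(a)=e^{-|y|^2/2}\,\Gamma_{p(y)}(a),$$

with $p(0)=0$. For all other $y$, set $f_y=0$. The normalisation of $p(y)$ makes $Bp(y)$ equal to $y$ plus circularly symmetric noise, and such noise does not bias a holomorphic function.

> **Algorithm 2** (Replacing one group)
>
> **Input:** a multiset $G$ of $n\le N$ records. Below, $g,\gamma_0,\gamma,\zeta_j$ are independent standard complex Gaussians of the appropriate dimensions.
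>
> 1. $\hat n\gets\min\{N,\,n+\operatorname{Lap}(1/\varepsilon')\}$. If $\hat n<t/2$ or $n=0$, **return** the empty database.
> 2. $\sigma\gets\omega r/\hat n$, $\ m\gets\lfloor\sigma^{-2}\rfloor$, $\ \Theta\gets N^3e^{16r^2}$, $\ J\gets\lceil\Theta^5\rceil$.
> 3. Draw $B$ and independent copies $a_1,\dots,a_J$ of $a$.
> 4. $b\gets$ the mean of $G$, and $\tilde b\gets b+\sigma g$.
> 5. $s_0\gets\frac12(\tilde b-b)^2+\sigma\gamma_0$, and $s\gets B^{\mathsf T}(\tilde b-b)+\sigma\gamma$.
> 6. $f\gets\sum_{x\in G}f_{x-b}$, and $\tilde f_j\gets[f(a_j)]+\omega r^2\sqrt J\,\zeta_j$, where $[\cdot]$ is the projection of $\mathbb C$ onto the disc of radius $\Theta$.
> 7. $u_j\gets\tilde b+Ba_j$, and $W_j\gets J^{-1}\tilde f_j\exp\big(s_0+s\cdot a_j+\frac12(Ba_j)^2\big)$.
> 8. $Q_j\gets\big\lceil25|\operatorname{Im}u_j|^2+\ln\big(2NJ(1+|W_j|)\big)\big\rceil$. Let $\ell_{jq}$ be the Lagrange basis polynomials for the nodes $q/Q_j$, $1\le q\le Q_j$.
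> 9. **Return** the points $\operatorname{Re}u_j+(q/Q_j)\operatorname{Im}u_j$ with weights $\operatorname{Re}(W_j\ell_{jq}(\mathrm i))$, for all $j$ and $q$.

Lines 4–6 privatise the centre, the normalising factors and the quadrature weights. Line 7 assembles a weighted database of complex points, and lines 8–9 convert it to a real one by extrapolating along lines. Since $r^2=O(\ln N)$, both $\Theta$ and $J$ are polynomial in $N$.

**Proposition 5.** *Let $G$ have diameter at most $r$, let $\|h\|\le1$, and put $e_G=\sum_iw_ih(z_i)-\sum_{x\in G}h(x)$. Then $\mathbb Ee_G^2\le Ct^2$. If $n\ge t$, then also $|\mathbb Ee_G|\le C/N$.*

The small bias lets the errors of different groups add in quadrature.

**Proposition 6.** *Suppose that one of $G,G'$ is obtained from the other by removing a record, and that the larger has diameter at most $r$. Then the outputs of Algorithm 2 on $G$ and $G'$ are $(2\varepsilon',3\delta')$-indistinguishable.*

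## 6. Lower Bounds

In this section $\mathcal A$ is any $(\varepsilon,\delta)$-differentially private algorithm that outputs a weighted database, with no limit on its running time, and $\varepsilon N\ge1$. First, both terms in Theorem 2 are necessary, even for $D=1$.

**Theorem 7.** *Suppose that $\delta\le1/(4000N)$ and $\sup_S\mathbb EM<\infty$. For every integer $\kappa\ge2$ there is a database $S$ with $\kappa(S)\le\kappa$ and*

$$\operatorname{err}(\mathcal A,S)\ge c\min\Big\{\frac1{\sqrt{\varepsilon N}},\ \frac{\sqrt\kappa}{\varepsilon N}\Big\}.$$

Second, the form of our guarantee and the nature of our weights are forced.

**Theorem 8.** *Suppose that $\delta\le\varepsilon/\sqrt D$ and $D\ge C(\varepsilon N)^2$.*

*(a) On some database $S$, we have $\|\tilde\mu-\hat\mu_S\|\ge1/4$ with probability at least $1/2$.*

*(b) Suppose also that $\operatorname{err}(\mathcal A,S)\le1/100$ and $\mathbb EM\le e^{D/200}$ for all $S$. Then on some database, with probability at least $1/2$,*

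$$\sum_i|w_i|\ge\tfrac12\exp\big(cD/(\varepsilon N)^2\big),$$

*and, if $D\ge C(\varepsilon N)^4$, some weight is negative.*

For example, take $\varepsilon=1$ and $\delta=1/D$. With signed weights, $O(\ln^{5/2}D)$ records suffice for error $1/100$. A database of polynomial size needs $\Omega(D^{1/4})$ records if its weights are non-negative. It needs $\Omega(\sqrt D)$ records if $\sum_i|w_i|\le1$, as for ordinary synthetic data and for the second algorithm of Balog et al.

## 7. Related Work

The framework of Balog et al. (2018) has led to generative methods based on private feature means (Harder et al., 2021) and on spatial partitions (Kreačić et al., 2023). Ding et al. (2026) obtain nearly minimax RKHS-norm rates on a cube of fixed dimension, including order $1/N$ for the Gaussian kernel. In high dimension, Ullman and Vadhan (2011) show that unweighted synthetic data preserving all two-way marginals is cryptographically hard to produce. Boedihardjo et al. (2021) preserve marginals on average in polynomial time, with $N$ exceeding the dimension and error decaying logarithmically in $N$. Abowd et al. (2021) show that non-negativity has a statistical cost for counting queries.

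Dimension-free guarantees for each query are known when the output need not be a database. Hall et al. (2013) add a Gaussian process to an RKHS function, which produces an infinite object. Wagner et al. (2023) release noisy random Fourier features to answer kernel density queries. Using such a sketch for a general $h$ requires its Fourier transform. To our knowledge, Theorem 2 is the first dimension-free guarantee for a synthetic database of polynomial size under the Gaussian kernel.

Our grouping step adapts known techniques. Searching a net after a random projection is standard in private clustering (e.g. Ghazi et al., 2020), and Nikolov (2023) uses random projections for query release. The proof of Proposition 4 follows the set cover analysis of Gupta et al. (2010). Lemma 12 is due to Tsfadia et al. (2022), and we include its short proof. Theorem 8 uses the fingerprinting method (Bun et al., 2014; Cai et al., 2021). Part (a) is a standard consequence of that method, while part (b) needs a version for long lists of candidate points.

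## 8. Discussion

For the Gaussian kernel, a weighted synthetic database can be private, efficiently computable, and accurate for each statistic at nearly the non-private rate, in every dimension.

The result is theoretical. The exponent in the running time is very large, and $h$ must be evaluated to $O(D+\ln N)$ bits because of the size of the weights. The guarantee does not extend to statistics chosen after inspecting the release, except through the union bound of Section 3.3.

We leave two questions open. The first is whether Theorem 2 extends to non-analytic kernels such as the Matérn family. The second is whether, once $N$ is a large polynomial in $D$, an explicit weighted database with inverse-polynomial RKHS-norm error can be found in polynomial time.

## Appendix A. Proofs

### A.1 Choice of Constants

If $t\ge N$, the empty output has error at most $1$, and Theorem 2 holds. So in A.1–A.6 we assume $t<N$, which gives $1\le L\le N$ and $\varepsilon>1/N$.

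By the Johnson–Lindenstrauss lemma, we can fix $C_0$ so that $A$ preserves all distances between $N$ given points within a factor $2$, except with probability $N^{-2}$. The constant $C_1\ge2$ is fixed in A.5, independently of $C_2$.

Put $\tau=e^{-10L}=(\delta/N)^{10}$. Then $3N\tau\le\delta'$, $\tau\le\varepsilon'/2$ and $e^{-6L}\le\delta'$. Choose $C_2$ so large that

$$N9^de^{-\varepsilon_0t}\le\tau,\qquad \mathbb P\big(|\operatorname{Lap}(1/\varepsilon')|>t/4\big)\le\tau,\qquad\omega r^3\le t, \tag{4}$$

and so that, whenever Algorithm 2 passes line 1,

$$200\,r^4L\le m\le N^2,\qquad \tfrac12\le\sigma^2m\le1. \tag{5}$$

The lower bound on $m$ can be met because $\sigma^{-1}\ge t/(2\omega r)$ and $r\le80\sqrt L$.

### A.2 Algorithm 1 (Grouping): Accuracy

*Proof of Proposition 3.* The grid has covering radius $R$. Comparing volumes, a ball of radius $3R$ contains at most $(2\sqrt{2\pi e})^d\le9^d$ grid points. They can be listed coordinate by coordinate in time $N^{O(1)}$, which gives the running time.

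A grid point with $n_v\le t$ is selected with probability at most $e^{-\varepsilon_0t}$. One with $n_v\ge3t$ is rejected with probability at most $\exp(-e^{\varepsilon_0t})\le e^{-\varepsilon_0t}$. By (4), with probability at least $1-2N^{-2}$ neither ever happens and $A$ preserves distances within a factor $2$. Assume this event.

Each group then has more than $t$ records and diameter at most $2\cdot10R=r/2$. In particular there are at most $N/t$ groups.

Partition $S$ into $\kappa(S)$ parts of diameter at most $R$. When $v$ is selected, some unassigned $x$ has $|Ax-v|\le3R$. The whole part containing $x$ projects to within $5R$ of $v$, so that part is now exhausted. Hence there are at most $\kappa(S)$ groups.

Finally, let $x\in U$ and take a grid point $v$ within $R$ of $Ax$. It was rejected, and $n_v$ counted every record of $U$ within $R$ of $x$. So there are fewer than $3t$ such records. It follows that $|U|\le\min\{N,3t\kappa(S)\}\le3tK$. Since $k\le N^{-2}$ at distances above $R$,

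$$\Big\|\sum_{x\in U}k(x,\cdot)\Big\|^2\le|U|\,(3t+1/N)\le12t^2K.\qquad∎$$

### A.3 Algorithm 1 (Grouping): Differential Privacy

*Proof of Proposition 4.* Fix $A$. Let $P$ and $P'$ be the laws of $V$ without and with a record $x$. A value of $V$ determines all the counts $n_v$ on the smaller database, and

$$P(V)=\prod_{v\in V}\big(1-e^{-\lambda(n_v)}\big)\prod_{v\notin V}e^{-\lambda(n_v)}.$$

Let $I$ be the set of grid points $v$ such that $|Ax-v|\le3R$ and no earlier point of $V$ is within $5R$ of $Ax$. Then $P'(V)$ is the same product with $n_v+1$ in place of $n_v$ for $v\in I$. We have $|I|\le9^d$, and only the last point of $I$ can belong to $V$.

For $n\ge1$, concavity gives $1-e^{-\lambda(n+1)}\le e^{\varepsilon_0}(1-e^{-\lambda(n)})$. Thus $P'(V)\le e^{\varepsilon_0}P(V)$ unless some $v\in I\cap V$ has $n_v=0$. That event has $P'$-probability at most $9^d\lambda(1)\le\tau\le\delta'$.

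For the other direction put $\Lambda=\sum_{v\in I\setminus V}\lambda(n_v)$. Then

$$P(V)\le P'(V)\exp\big((e^{\varepsilon_0}-1)\Lambda+9^d\lambda(1)\big).$$

Consider a process that starts at $1$ and changes only at points $v\in I$. It is multiplied by $e^{\lambda(n_v)}$ if $v$ is rejected, and by $0$ if $v$ is selected. Both $n_v$ and membership of $v$ in $I$ are determined by earlier decisions, so under $P$ this is a non-negative martingale. Its maximum is $e^\Lambda$, and Doob's inequality gives $P(\Lambda>6L)\le e^{-6L}\le\delta'$. When $\Lambda\le6L$, the exponent above is at most $12\varepsilon_0L+\tau\le\varepsilon'$. ∎

### A.4 Algorithm 2 (Complex Subspace): Accuracy

We begin with three lemmas. The first shows that complex noise is harmless in every dimension.

**Lemma 9.** *Let $F$ be entire with $\mathbb E|F(g)|^2\le1$, and let $\nu\sim\mathcal N_{\mathbb C}(0,\Sigma)$ with $\Sigma\preceq\eta I$.*

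*(a) If $\eta\le1$, then $\mathbb E|F(\nu)|^2\le1$.*

*(b) If $\eta\le r^{-2}$ and $|y|\le r$, then $F(y+\nu)$ has mean $F(y)$ and variance at most $\eta r^2e^{|y|^2+2}$.*

*Proof.* Use unitary coordinates in which $\Sigma$ is diagonal. Distinct monomials in $\nu$ are orthogonal, so every entire $H=\sum_\alpha H_\alpha u^\alpha$ satisfies

$$\mathbb E|H(\nu)|^2=\sum_\alpha|H_\alpha|^2\,\alpha!\prod_j\Sigma_{jj}^{\alpha_j}.$$

This proves (a). For $H=F(y+\cdot)$, comparing the non-constant terms gives

$$\mathbb E|F(y+\nu)-F(y)|^2\le\eta r^2\,\mathbb E|F(y+g/r)|^2.$$

Let $\theta=\sqrt{1-r^{-2}}$, and apply (2) to $u\mapsto F(g/r+\theta u)$ at $u=y/\theta$. With $g'$ an independent standard Gaussian,

$$|F(y+g/r)|^2\le e^{|y|^2/\theta^2}\,\mathbb E_{g'}|F(g/r+\theta g')|^2.$$

The vector $g/r+\theta g'$ is standard and $|y|^2/\theta^2\le|y|^2+2$, so averaging over $g$ gives the stated bound. The mean is $F(y)$ by circular symmetry and the mean value property. ∎

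The second lemma controls the weight functions. We write $\|\cdot\|_q$ for the $L^q$ norm with respect to $a$.

**Lemma 10.** *Assume (5).*

*(a) For all $y$, we have $\|f_y\|_2\le e^2$ and $\|f_y\|_4\le e^{8r^2}$.*

*(b) If all vectors of a real subspace $E$ are regular, then $\|f_y-f_{y'}\|_2\le Cr|y-y'|$ for all $y,y'\in E$ of length at most $r$.*

*(c) All vectors of a fixed real subspace of dimension at most $2$ are regular, except with probability $\tau$.*

*Proof.* (a) We may assume that $y$ is regular and $|y|\le r$. Write $p=p(y)$ and $\beta=|p|^2/(m-1)$. Regularity gives $|p|^2\le|y|^2+2$, and so $\beta\le4r^2/m$. Applying (3) to $\overline{\Gamma_{p'}}$ yields

$$\mathbb E_a\,\Gamma_p\overline{\Gamma_{p'}}=\Big(1-\frac{p\cdot\overline{p'}}{m-1}\Big)^{-m}. \tag{6}$$

Hence $\|\Gamma_p\|_2^2=(1-\beta)^{-m}\le e^{m\beta+m\beta^2}\le e^{|y|^2+4}$.

The powers of $p\cdot\bar a/(m-1)$ are orthogonal. The $j$-th has squared norm $\beta^jj!/(m)_j$, where $(m)_j$ is the rising factorial (Rudin, 1980, Proposition 1.4.9). Expanding $\Gamma_p^2$ and using $(2m)_j\le2^j(m)_j$,

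$$\|\Gamma_p\|_4^4=\sum_j\frac{(2m)_j^2}{j!\,(m)_j}\beta^j\le(1-4\beta)^{-m}\le e^{32r^2}.$$

(b) On $E\setminus\{0\}$, the ratio $\chi(y)=|B^*y|^2/|y|^2$ lies in $[1/2,2]$ and has gradient at most $8/|y|$. So $p(y)=B^*y/\chi(y)$ is $C$-Lipschitz on $E$. Differentiating (6) shows that the derivative of $\Gamma_p$ in a direction $q$ has squared $L^2$ norm

$$\frac{m|q|^2}{m-1}(1-\beta)^{-m-1}+\frac{m(m+1)|p\cdot\bar q|^2}{(m-1)^2}(1-\beta)^{-m-2}\le Cr^2|q|^2e^{|y|^2}.$$

Differentiating the factor $e^{-|y|^2/2}$ contributes at most $r\|f_y\|_2$. Thus $y\mapsto f_y$ has derivative at most $Cr$ away from $0$. It is continuous at $0$, and integrating along the segment from $y$ to $y'$ proves the claim.

(c) In an orthonormal basis of the subspace, $\sqrt{2m}\,B^*$ acts as a standard real Gaussian matrix with $2m$ rows and at most $2$ columns. Its singular values are within $\sqrt2+x$ of $\sqrt{2m}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=5\sqrt L$ and use (5). ∎

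The third lemma replaces a complex point by real ones.

**Lemma 11.** *Let $\|h\|\le1$ and $\alpha,\beta\in\mathbb R^D$. Let $\ell_1,\dots,\ell_Q$ be the Lagrange basis for the nodes $q/Q$. Then*

$$\Big|h(\alpha+\mathrm i\beta)-\sum_q\ell_q(\mathrm i)\,h\big(\alpha+\tfrac qQ\beta\big)\Big|\le2e^{25|\beta|^2-Q},\qquad\sum_q|\ell_q(\mathrm i)|\le8^Q.$$

*Proof.* By (1) and (2) with $b=\operatorname{Re}u$, we have $|h(u)|\le e^{|\operatorname{Im}u|^2}$. By Hermite's remainder formula, the interpolation error equals

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=5}\frac{h(\alpha+\zeta\beta)}{\zeta-\mathrm i}\prod_{q=1}^Q\frac{\mathrm i-q/Q}{\zeta-q/Q}\,d\zeta.$$

Its modulus is at most $\frac54e^{25|\beta|^2}(\sqrt2/4)^Q$, and $\sqrt2/4<1/e$. Also $|\ell_q(\mathrm i)|\le(\sqrt2Q)^{Q-1}/((q-1)!\,(Q-q)!)$. These bounds sum to $(2\sqrt2Q)^{Q-1}/(Q-1)!\le(2\sqrt2e)^Q\le8^Q$. ∎

*Proof of Proposition 5.* First condition on a value of $\hat n$ for which line 1 is passed. Define the entire function

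$$\Phi(a)=F_b(\sigma g+Ba)\,e^{\sigma\gamma_0+\sigma\gamma\cdot a}.$$

The exponent in line 7 equals $\frac12(u_j-b)^2+\sigma\gamma_0+\sigma\gamma\cdot a_j$. Therefore

$$Z:=\sum_jW_jh(u_j)=\frac1J\sum_j\tilde f_j\,\Phi(a_j).$$

By Lemma 11 and the choice of $Q_j$, the released estimate $\sum_iw_ih(z_i)$ is within $1/N$ of $\operatorname{Re}Z$. We compare $Z$ with $\sum_{x\in G}h(x)$ in three steps.

*Quadrature and weight noise.* For fixed $a$ on the sphere, $\sigma g+Ba$ is complex Gaussian with covariance $(\sigma^2+1-1/m)I\preceq I$. The exponent $\sigma\gamma_0+\sigma\gamma\cdot a$ is independent of it and has variance $\sigma^2m\le1$. A complex Gaussian $\xi$ of variance $v$ satisfies $\mathbb Ee^\xi=1$ and $\mathbb E|e^\xi|^2=e^v$. So Lemma 9(a) gives $\mathbb E|\Phi(a)|^2\le e$.

Given $(B,g,\gamma_0,\gamma)$, the variable $Z$ is an average of i.i.d. terms with mean $Y'=\mathbb E_a\big[[f(a)]\Phi(a)\big]$. Hence $\mathbb EZ=\mathbb EY'$, and

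$$\mathbb E|Z-Y'|^2\le e\,(\Theta^2+\omega^2r^4J)/J\le Ct^2.$$

*Clipping.* Let $Y=\mathbb E_a[f(a)\Phi(a)]$. Since $|f-[f]|\le|f|^2/\Theta$, Lemma 10(a) gives $\|f-[f]\|_2\le\|f\|_4^2/\Theta\le1/N$ for every $B$. By Cauchy–Schwarz, $\mathbb E|Y-Y'|^2\le e/N^2$.

*Projection and centre noise.* By (3), $Y=\sum_{x\in G}Y_x$. Here, with $y=x-b$, we have $Y_x=e^{-|y|^2/2}\Phi(p(y))$ if $y$ is regular and $Y_x=0$ otherwise. Note that $|y|\le r$.

Condition on a value of $B^*y$ that makes $y$ regular; this fixes $p=p(y)$. We have $y\cdot Bp=|y|^2$, and the projection of $B$ orthogonal to $y$ is independent of $B^*y$. Therefore $\sigma g+Bp=y+\nu$, where $\nu$ is a centred complex Gaussian with covariance at most

$$(\sigma^2+|p|^2/m)\,I\preceq(2r^2/m)\,I.$$

This also holds for $y=0$. By Lemma 9(b) and (5), $e^{-|y|^2/2}F_b(y+\nu)$ has mean $h(x)$ and variance at most $Cr^4/m$. The independent factor $e^{\sigma\gamma_0+\sigma\gamma\cdot p}$ has mean $1$ and variance at most $Cr^2/m$. As $|h(x)|\le1$, the term $Y_x$ has conditional mean $h(x)$ and conditional variance at most $Cr^4/m$.

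Each $y$ is irregular with probability at most $\tau$. So $Y$ estimates $\sum_{x\in G}h(x)$ with bias at most $N\tau$. By Minkowski's inequality, (4) and (5), its root mean squared error is at most

$$Cnr^2/\sqrt m+N\sqrt\tau\le Ctn/\hat n+1.$$

Combining the steps, $e_G$ has conditional mean $O(1/N)$ and conditional root mean square at most $Ct(1+n/\hat n)$. If instead the algorithm stops at line 1, then $|e_G|\le n$.

It remains to average over $\hat n$. When the Laplace noise is at most $t/4$ in absolute value, stopping implies $n<t$ and continuing implies $n\le2\hat n$. The complementary event has probability at most $\tau$, and on it the conditional root mean square is at most $CN$. Both claims follow. ∎

### A.5 Algorithm 2 (Complex Subspace): Differential Privacy

*Proof of Proposition 6.* The hypothesis is symmetric, so it suffices to bound probabilities under $G$ by those under $G'$. Lines 7–9 are post-processing of $(\hat n,B,(a_j),\tilde b,s_0,s,(\tilde f_j))$.

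The laws of $\hat n$ are $(\varepsilon',0)$-indistinguishable. Under $G$ we have $\hat n\le n+t/4$ except with probability $\delta'$. Fix such a value. If $\hat n<t/2$, both runs stop. Otherwise $n\ge t/4\ge2$ and $\hat n\le2n$, and both runs continue. It suffices to prove a conditional bound with parameters $(\varepsilon',2\delta')$.

Let $b',f'$ be the quantities computed from $G'$, and put $\Delta=b-b'$. Then $|\Delta|\le r/n\le2\sigma/\omega\le1$. Under $G$, consider three events.

1. All vectors in the subspaces $\operatorname{span}\{x-b,\Delta\}$, $x\in G$, are regular. This fails with probability at most $N\tau$, by Lemma 10(c).
2. $\sigma|g\cdot\Delta|\le|\Delta|$. This fails with probability at most $e^{-1/\sigma^2}\le\tau$.
3. $J^{-1}\sum_j\big|[f(a_j)]-[f'(a_j)]\big|^2\le\|f-f'\|_2^2+1$. Given $B$, the summands are i.i.d. in $[0,4\Theta^2]$, and $[\cdot]$ is a contraction. By Hoeffding's inequality this fails with probability at most $e^{-\Theta/8}\le\tau$.

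All three hold except with probability $\delta'$. When they do, Lemma 10(a) and (b) give

$$\|f-f'\|_2\le e^2+n\cdot Cr|\Delta|\le Cr^2.$$

Each of the four releases is Gaussian given the earlier ones. On these events, changing $G$ to $G'$ shifts their conditional means as follows.

| Release | Length of the shift | Noise scale |
|---|---|---|
| $\tilde b$ | $\lvert\Delta\rvert$ | $\sigma$ |
| $s_0$ | $\big\lvert\sigma g\cdot\Delta+\lvert\Delta\rvert^2/2\big\rvert\le2\lvert\Delta\rvert$ | $\sigma$ |
| $s$ | $\lvert B^{\mathsf T}\Delta\rvert=\lvert B^*\Delta\rvert\le2\lvert\Delta\rvert$ | $\sigma$ |
| $(\tilde f_j)_j$ | at most $Cr^2\sqrt J$ | $\omega r^2\sqrt J$ |

Let $\mathcal V$ be the sum of the squared ratios of shift to noise scale. On the three events $\mathcal V\le C/\omega^2$, where $C$ does not depend on $C_1$ or $C_2$. Fix $C_1$ so that this is at most $v:=\varepsilon'^2/(96L)$.

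Under $G$, the log-likelihood ratio of the releases is $\mathcal V+\mathcal W$. Here $\mathcal W$ is a sum of four conditionally centred Gaussian increments, whose conditional variances total $2\mathcal V$. Thus $\mathbb Ee^{x\mathcal W-x^2\mathcal V}=1$ for all real $x$, and Markov's inequality gives

$$\mathbb P(\mathcal W>\varepsilon'/2,\ \mathcal V\le v)\le e^{-\varepsilon'^2/(16v)}=e^{-6L}\le\delta'.$$

Since $v\le\varepsilon'/2$, the log-likelihood ratio exceeds $\varepsilon'$ with probability at most $2\delta'$. This is the required conditional bound. ∎

### A.6 The Complete Algorithm

**Lemma 12** (Tsfadia et al., 2022). *A filtered group always has diameter at most $r$. The filter followed by Algorithm 2 has $(7\varepsilon',13\delta')$-indistinguishable outputs on any $G$ and $G'=G\cup\{x\}$.*

*Proof.* Let $n=|G|$, and call two records friends if their distance is at most $r/2$. Let $T$ contain the records that are kept with positive probability from $G$ or from $G'$.

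A record that can be kept from $G$ has more than $n/2$ friends in $G$. One that can be kept from $G'$ has more than $(n+1)/2$ friends in $G'$, and hence at least $n/2$ in $G$. In every case two records of $T$ have a common friend, so $T$ has diameter at most $r$.

Passing from $G$ to $G'$ changes each old retention probability by at most $2/(n+1)$. Counting $x$, the changes total at most $3$. Make them one at a time, and let $p$ and $p'$ be the probabilities of an output event before and after a change of size $\theta$. Both are mixtures of the probabilities $p_0,p_1$ of that event given that the affected record is dropped or kept. All retained sets lie in $T$, so Proposition 6 gives

$$p-p'\le\theta|p_1-p_0|\le\theta\big((e^{2\varepsilon'}-1)\min\{p_0,p_1\}+3\delta'\big)\le\theta\big((e^{2\varepsilon'}-1)p'+3\delta'\big).$$

Chaining these inequalities, in either direction, gives the parameters $3(e^{2\varepsilon'}-1)\le7\varepsilon'$ and $9\delta'e^{7\varepsilon'}\le13\delta'$. ∎

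*Proof of Theorem 2.*

*Privacy.* Given $(A,V)$, removing a record affects at most one group. By Proposition 4, Lemma 12 and composition, the outputs before and after a removal are $(8\varepsilon',14\delta')$-indistinguishable. A replacement is a removal followed by an insertion. This gives the parameters $16\varepsilon'\le\varepsilon$ and $14(1+e^{8\varepsilon'})\delta'\le\delta$.

*Accuracy.* Fix $\|h\|\le1$, and consider the error before division by $N$. Condition on a pair $(A,V)$ satisfying the conclusion of Proposition 3. The filter then removes nothing, and the error is $\sum_Ge_G-\sum_{x\in U}h(x)$. The $e_G$ are independent, so by Propositions 3 and 5 the root mean square of the error is at most

$$Ct\sqrt K+CK/N+4t\sqrt K\le C't\sqrt K.$$

For any other $(A,V)$ there are at most $N$ groups, and Proposition 5 applies to each after filtering. The conditional root mean square is then at most $CtN$. Such pairs have probability at most $2N^{-2}$, so they add $O(t^2)$ to the mean square. Hence $\operatorname{err}(\mathcal A^\star,S)\le Ct\sqrt K/N$, which is the stated bound.

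*Cost.* Put $\nu_j=u_j-b$ and $\xi_j=\sigma\gamma_0+\sigma\gamma\cdot a_j$. Lines 6–8 give

$$Q_j\le C\ln N+26|\nu_j|^2+|\xi_j|+|\zeta_j|.$$

Given $\hat n$ and $a_j$, the three Gaussians are independent with covariances at most $I$. So $\mathbb Ee^{Q_j/52}\le2^DN^C$. There are at most $NJ=N^{O(1)}$ complex points in total. A union bound shows that $Q=\max_jQ_j$, taken over all of them, satisfies $\mathbb EQ^2\le C(D+\ln N)^2$.

Each complex point yields $Q_j$ real points at cost $O(Q_j^2+Q_jD)$, and all other steps cost $DN^{O(1)}$. Finally $|W_j|\le e^{Q_j}$, so $\sum_i|w_i|\le J(8e)^Q$ by Lemma 11. The three cost bounds follow. ∎

### A.7 Lower Bounds: Convergence Rate

The next lemma says that a short sum of Gaussians cannot take moderate values at many distant sites, however large its weights are.

**Lemma 13.** *Let $0<\eta<1$, and let $y_j=j\rho e_1$ for $j\ge1$, with $\rho$ sufficiently large in terms of $\eta$. A function $\tilde\mu=\sum_{i\le M}w_ik(z_i,\cdot)$ takes values in $[\eta,1/\eta]$ at no more than $2M$ of these sites.*

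*Proof.* The case $M=0$ is clear. Otherwise suppose there are $2M+1$ such sites, say $y'_1,\dots,y'_{2M+1}$ in order. Put $\psi=\tilde\mu-\frac2\eta\sum_{i\le M}k(y'_{2i},\cdot)$. It is negative at the even sites. It is positive at the odd sites once $\frac4\eta\sum_{j\ge1}e^{-j^2\rho^2/2}<\eta$. So $\psi$ has at least $2M$ zeros on the first coordinate axis.

On that axis, $e^{x^2/2}\psi(xe_1)$ is a non-zero combination of at most $2M$ real exponentials. By repeated use of Rolle's theorem it has at most $2M-1$ zeros, a contradiction. ∎

*Proof of Theorem 7.* Put $u=\lfloor1/\varepsilon\rfloor$ and $K=\min\{\kappa-1,\lfloor N/u\rfloor\}$. It suffices to refute the assumption that $\operatorname{err}(\mathcal A,S)\le u\sqrt K/(4N)$ whenever $\kappa(S)\le\kappa$.

Use the sites of Lemma 13 with $\eta=1/(72N)$. Draw distinct indices $j_1,\dots,j_K$ uniformly from $\{1,\dots,T\}$. Let $S$ contain $u$ copies of each $y_{j_i}$, with any remaining records at the origin. Then $\kappa(S)\le\kappa$. For large $\rho$ we have $u/N\le\hat\mu_S(y_{j_i})\le2u/N$ and $\|\sum_ik(y_{j_i},\cdot)\|^2\le2K$.

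Put $Y_i=(N/u)\,\tilde\mu(y_{j_i})$. Accuracy for the statistic $\sum_ik(y_{j_i},\cdot)$ gives $\sum_i\mathbb EY_i\ge K/2$, so $\mathbb EY_i\ge1/2$ for some $i$. Accuracy for $k(y_{j_i},\cdot)$ gives $\mathbb EY_i^2\le9K$.

Let $E$ be the event $1/4\le Y_i\le72K$. Smaller values contribute at most $1/4$ to $\mathbb EY_i$, and larger values at most $1/8$. So $\mathbb E[Y_i\mathbf 1_E]\ge1/8$, and Cauchy–Schwarz gives $\mathbb P(E)\ge1/(576K)$.

Now move the $u$ copies of $y_{j_i}$ to the origin, and write $\mathbb P'$ for probabilities with this input. Applying privacy $u$ times gives $\mathbb P(E)\le e\,\mathbb P'(E)+eu\delta$. Since $u\delta\le1/(4000K)$, we obtain $\mathbb P'(E)\ge c/K$.

Under $\mathbb P'$, given the other indices, $j_i$ is uniform on $T-K+1$ values and independent of the output. Lemma 13 therefore gives $\mathbb P'(E)\le2\sup_S\mathbb EM/(T-K+1)$. This is a contradiction for large $T$. ∎

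### A.8 Lower Bounds: Weights and RKHS Norm

Draw $\theta\sim\mathcal N(0,T^2I)$ in $\mathbb R^D$, and let $x_n=\theta+\xi_n/(100\sqrt D)$ with independent standard real Gaussian vectors $\xi_n$. Put $\ell=10^{-6}\sqrt D/(\varepsilon N)$. We first show that even an exponentially long private list stays far from $\theta$.

**Lemma 14.** *Let $\delta\le\varepsilon/\sqrt D$. Suppose an $(\varepsilon,\delta)$-differentially private algorithm outputs a set $\mathcal Z\subset\mathbb R^D$ with $\ln(1+|\mathcal Z|)\le D/100$. For large $T$, the probability $P$ that $\mathcal Z$ contains a point within distance $\ell$ of $\theta$ is at most $0.09$.*

*Proof.* Let $H=D/100$. For $z\in\mathcal Z$ define

$$e_z=e^{H-H|\theta-z|^2/\ell^2},\qquad\pi_z=\frac{e_z}{1+\sum_{z'}e_{z'}},\qquad\Psi(\theta)=\sum_z\pi_z(\theta-z).$$

We have $H|\theta-z|^2/\ell^2\le H+\ln(1/\pi_z)$ and $\sum_z\pi_z\ln(1/\pi_z)\le\ln(1+|\mathcal Z|)\le H$. Consequently

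$$|\Psi|^2\le\sum_z\pi_z|\theta-z|^2\le2\ell^2.$$

Differentiating in $\theta$ with $\mathcal Z$ fixed,

$$\operatorname{div}\Psi=D\sum_z\pi_z-\frac{2H}{\ell^2}\Big(\sum_z\pi_z|\theta-z|^2-|\Psi|^2\Big)\ge D\sum_z\pi_z-4H.$$

If some $z$ is within $\ell$ of $\theta$, then $\sum_z\pi_z\ge1/2$. Thus $\mathbb E\operatorname{div}\Psi\ge D(P/2-0.04)$.

Given the records, $\theta$ is Gaussian and independent of $\mathcal Z$. Integration by parts in $\theta$ gives

$$\mathbb E\operatorname{div}\Psi=T^{-2}\,\mathbb E[\Psi\cdot\theta]-100\sqrt D\sum_n\mathbb E[\Psi\cdot\xi_n].$$

The first term is at most $\ell\sqrt{2D}/T$. For the $n$-th summand, let $\Psi'$ be computed from a run in which $x_n$ is replaced by $\theta$. It is independent of $\xi_n$, so $\mathbb E[\Psi'\cdot\xi_n]=0$ and $\mathbb E|\Psi'\cdot\xi_n|\le\sqrt2\,\ell$.

Given $\theta$ and the records, $\Psi\cdot\xi_n$ and $\Psi'\cdot\xi_n$ are $(\varepsilon,\delta)$-indistinguishable and bounded by $\sqrt2\,\ell|\xi_n|$. Integrating their tail probabilities gives

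$$|\mathbb E[\Psi\cdot\xi_n]|\le\sqrt2\,\ell\,\big(e^\varepsilon-1+2\delta\sqrt D\big)\le6\varepsilon\ell.$$

Altogether $P/2\le0.04+0.0006+\ell\sqrt{2/D}\,/T$, which proves the claim. ∎

*Proof of Theorem 8.* Use the random database above. Each probability bound will hold on average over it, and therefore for some fixed database. Since $\|k(x,\cdot)-k(\theta,\cdot)\|\le|x-\theta|$,

$$\mathbb E\|\hat\mu_S-k(\theta,\cdot)\|^2\le10^{-4}. \tag{7}$$

Take $C$ so large that $\ell\ge2$ and $2e^{-D/200}\le0.01$.

(a) Let $\mathcal Z$ consist of the first point $z$, in an enumeration of $\mathbb Q^D$, with $\tilde\mu(z)>0.6$. Let it be empty if there is none. If $\|\tilde\mu-k(\theta,\cdot)\|\le1/3$, such a point exists and has $k(\theta,z)>1/4$, so $|z-\theta|\le2$. By Lemma 14 this has probability at most $0.09$. By (7), $\|\hat\mu_S-k(\theta,\cdot)\|>1/12$ has probability below $0.02$. The triangle inequality finishes the proof.

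(b) Apply Lemma 14 to the set of released points, replaced by the empty set when it is too large. By Markov's inequality the replacement has probability at most $0.01$. So with probability at least $0.9$, every $z_i$ is farther than $\ell$ from $\theta$.

By (1), the functions

$$h_0(z)=k(\theta,z),\qquad h_1(z)=\frac{|z-\theta|^2}{\sqrt{2D}}\,k(\theta,z)$$

have norm $1$. Their values at $\theta$ are $1$ and $0$. By accuracy and (7), the release estimates both values with root mean squared error at most $1/50$. Hence, with probability above $1/2$, every $z_i$ is farther than $\ell$ from $\theta$ and

$$\sum_iw_ih_0(z_i)\ge\tfrac12\ge\sum_iw_ih_1(z_i).$$

The first inequality gives $\sum_i|w_i|\ge\frac12e^{\ell^2/2}$. If all weights were non-negative, the two inequalities would give $\ell^2\le\sqrt{2D}$, because $h_1(z_i)\ge\ell^2h_0(z_i)/\sqrt{2D}$. This is false when $D\ge C(\varepsilon N)^4$ and $C$ is large enough. ∎
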